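\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Convergence Proof for Frank-Wolfe\\ with Uniform Affine Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung and Li extended the Frank-Wolfe method to separable nonsmooth convex functions by replacing the gradient with the slope of a best uniform affine approximation. We give a short, self-contained analysis of their algorithm. The slope is the gradient of a moving average of the objective, so convergence follows from one integral and one telescoping sum. The argument needs no second derivatives and no count of nondifferentiable points.

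The original theorem is false as printed, as two counterexamples show, so what we prove is a corrected form. Except on domains of very small diameter, where one constant must grow, it gives the printed iteration bound in each of three cases: the step sizes restart when the neighborhood is frozen, the curvature is replaced by its Lipschitz bound, or the tolerance is small enough.
\end{abstract}

\section{Introduction}
Consider the problem
\[
f^*=\min_{X\in\cD}f(X),\qquad f(X)=\sum_{i,j}f_{ij}(X_{ij}),
\]
where $\cD\subset\mathbb{R}^{m\times n}$ is compact and convex and each $f_{ij}$ is convex but may be nondifferentiable. Estimating a matrix with an $\ell_1$ penalty over a trace norm ball is the main example.

Cheung and Li \cite{CL} proposed Frank-Wolfe with Uniform Approximations (FWUA) for this problem. It linearizes $f$ over a neighborhood of the iterate, whose radius is adapted for about $k'$ iterations and then frozen. Their main result \cite[Theorem 4.5]{CL} asserts that, for every $\epsilon>0$,
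\begin{equation}\label{claim}
f(X^{(k)})-f^*<\epsilon\quad\text{for all }k\ge k'+\frac{8C}{\epsilon},
\end{equation}
where
\begin{equation}\label{kprime}
k'=\frac{8mn(M+1)D^2\Delta_f}{\epsilon}.
\end{equation}
Here $C$ is the curvature constant of the smoothed objective at the frozen radius, $D$ is the diameter of $\cD$, $M$ counts nondifferentiable points, and $\Delta_f$ measures the variation of the derivatives. Section \ref{sec:conv} gives the definitions.

This assertion cannot be proved in full, because it fails on the instances in Section \ref{sec:counter}. Theorem \ref{thm:main} is a corrected statement under weaker hypotheses on $f$. Its complete proof, including both preliminary theorems, takes about a page. Corollary \ref{cor:printed} then recovers \eqref{claim} in the three cases named in the abstract. All proofs are in the Supplementary Material, and none uses a result from \cite{CL}.

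\section{Background}
\subsection{Frank-Wolfe and Curvature}
Given a slope $\xi^{(k)}$, a Frank-Wolfe (FW) step \cite{FW} from $X^{(k)}\in\cD$ is
\begin{equation}\label{step}
S^{(k)}\in\argmin_{S\in\cD}\langle\xi^{(k)},S\rangle,\qquad
X^{(k+1)}=X^{(k)}+\alpha_k(S^{(k)}-X^{(k)}),\qquad \alpha_k=\frac{2}{k+2}.
\end{equation}
For a differentiable convex function $F$ one takes $\xi^{(k)}=\nabla F(X^{(k)})$. Progress is governed by the \emph{curvature constant} $C_F$ \cite{Clarkson,Jaggi}. In the normalization of \cite{CL}, this is the least $C$ such that
\begin{equation}\label{curv}
F(X+\alpha(S-X))\le F(X)+\alpha\langle\nabla F(X),S-X\rangle+\alpha^2C
\end{equation}
for all $X,S\in\cD$ and $\alpha\in[0,1]$.

\subsection{Existing Work}
The only earlier analysis of FWUA that we know is that of \cite{CL}. It finds the slope with the equioscillation theorem and a convex mean value theorem, and defines a smooth surrogate as an antiderivative of that slope. To compare the surrogate with $f$, it partitions each coordinate range around the nondifferentiable points and applies Taylor's theorem on the remaining pieces. It then shifts the surrogate above $f$ and quotes the FW rate. We keep their overall plan of smoothing and then analyzing FW. The formula for the slope is classical \cite{Davis} and also appears in their supplement.

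Smoothing by local averages goes back to Steklov. Its randomized form is studied in \cite{YNS,DBW}, and \cite{DBW} includes averages over a cube. Closest to the present argument is Lan \cite{Lan}, who combines randomized smoothing with FW in a different algorithm.

The telescoping sum below is the standard one, as in \cite[Lemma 1 and Theorem 3]{Lan}. FW bounds that depend on the quality of a starting point are studied in \cite{FG}. Our second counterexample is in the spirit of Nesterov's example \cite{Nesterov}, in which FW with subgradients stalls.

\subsection{Achieving a shorter proof}
The tools just listed are not new. The simplification comes from recognizing that the surrogate of \cite{CL} is a Steklov average, up to an additive constant. In that form it is visibly convex and lies above $f$. Its error is an integral of second differences, which a single subgradient inequality controls at smooth and nonsmooth points alike.

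\section{Frank-Wolfe with Uniform Approximations}
The following assumption is in force throughout.

\begin{assumption}\label{asm:sep}
$f(X)=\sum_{i,j}f_{ij}(X_{ij})$, with every $f_{ij}:\mathbb{R}\to\mathbb{R}$ convex.
\end{assumption}

\begin{definition}[\cite{CL}]
A \textbf{uniform affine approximation} of $f$ at $X$ with radius $\tau>0$ is an affine function $\ell$ minimizing $\max_{\|Y-X\|_\infty\le\tau}|f(Y)-\ell(Y)|$, where $\|\cdot\|_\infty$ is the entrywise norm.
\end{definition}

\begin{theorem}\label{thm:slope}
Every uniform affine approximation of $f$ at $X$ with radius $\tau$ has the slope
\[
\xi_{ij}=\frac{f_{ij}(X_{ij}+\tau)-f_{ij}(X_{ij}-\tau)}{2\tau}.
\]
\end{theorem}

\section{FWUA and Convergence}\label{sec:conv}
FWUA starts from any $X^{(0)}\in\cD$ and iterates \eqref{step}, taking for $\xi^{(k)}$ the slope of the uniform affine approximation at $X^{(k)}$ with radius $\tau_k$. Write $I_{ij}=\{X_{ij}:X\in\cD\}$ and
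\[
D=\max_{X,Y\in\cD}\|X-Y\|_\infty,\qquad R=\max_{\cD}f-f^*.
\]
Cheung and Li make a further assumption, which our main theorem does not need.

\begin{assumption}\label{asm:CL}
Each $f_{ij}$ is $L$-Lipschitz, has finitely many nondifferentiable points, and is twice differentiable elsewhere.
\end{assumption}

Their constant $M$ is the largest number of nondifferentiable points of one component. Their $\Delta_f$ is the larger of two quantities, each maximized over $i,j$. The first is half the oscillation of $f_{ij}''$ on $I_{ij}$. The second is twice the oscillation of the subgradients of $f_{ij}$ on an interval containing $I_{ij}+[-\tau,\tau]$. We regard $\Delta_f$ as fixed before the run, using a radius no smaller than the final one (for instance $D$). We exclude the degenerate cases $D=0$ and $\Delta_f=0$. Theorems \ref{thm:smooth} and \ref{thm:main} hold for any $\Delta_f>0$ such that
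\begin{equation}\label{delta}
|g-h|\le\Delta_f/2\quad\text{for all subgradients $g,h$ of the same $f_{ij}$ at points of $I_{ij}+[-\tau,\tau]$.}
\end{equation}

\begin{theorem}\label{thm:smooth}
For $\tau>0$, the function
\[
F_\tau(X)=\sum_{i,j}\frac1{2\tau}\int_{-\tau}^{\tau}f_{ij}(X_{ij}+t)\,dt
\]
is convex and continuously differentiable, and its gradient is the slope in Theorem \ref{thm:slope}. On $\cD$,
\[
f\le F_\tau\le f+mn\Delta_f\tau/8.
\]
\end{theorem}

The surrogate $\tilde f$ of \cite{CL} has this same gradient by definition. It therefore has the same curvature constant as $F_\tau$.

\subsection{Updating $\tau$}
FWUA starts with $\tau_0=D$ and updates the radius through iteration
\[
K=\max\{0,\lfloor k'\rfloor-1\}.
\]
An update multiplies the step size by the largest $\|X^{(l)}-S^{(l)}\|_\infty$ among the five latest steps. The pseudocode in \cite{CL} uses $\alpha_k$ for $\tau_k$, and the text uses $\alpha_{k-1}$. Everything below applies to both versions. The radii must be positive for the algorithm to be defined, so in either case
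\begin{equation}\label{radii}
0<\tau_k\le\frac{2D}{k+1}\quad(k\le K),\qquad\tau_k=\tau_K=:\tau\quad(k\ge K).
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\epsilon>0$ and $k'\ge2mnD\Delta_f/\epsilon$. Run FWUA with any radii satisfying \eqref{radii}, and let $C\ge C_{F_\tau}$. For all $k\ge k'+8C/\epsilon$,
\begin{equation}\label{main}
f(X^{(k)})-f^*<\frac{3\epsilon}{4}+\frac{K(K+1)}{k(k+1)}\,R.
\end{equation}
In particular, $f(X^{(k)})-f^*<\epsilon$ if also $k\ge2(K+1)\sqrt{R/\epsilon}$. If the step sizes restart at $K$, that is, $\alpha_k=2/(k-K+2)$ for $k\ge K$, then \eqref{main} holds without its last term.
\end{theorem}

The last term accounts for the error left over when the radius is frozen. The next result gives three cases in which it costs no extra iterations.

\begin{corollary}\label{cor:printed}
Suppose Assumption \ref{asm:CL} holds. Let $k'$ be given by \eqref{kprime} if $(M+1)D\ge1/4$, and by $2mnD\Delta_f/\epsilon$ otherwise. Then \eqref{claim} holds in each of the following cases:
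\begin{enumerate}
\item[(a)] for every $\epsilon>0$, with $C=C_{F_\tau}$, if the step sizes restart at $K$;
\item[(b)] for every $\epsilon>0$, without a restart, if $C$ is the Lipschitz bound $mnLD^2/(2\tau)$ on $C_{F_\tau}$;
\item[(c)] for every $\epsilon\le\epsilon_0$, without a restart and with $C=C_{F_\tau}$, where $\epsilon_0>0$ depends only on the instance.
\end{enumerate}
\end{corollary}

\section{Counterexamples}\label{sec:counter}
Both instances below are piecewise linear and satisfy Assumptions \ref{asm:sep} and \ref{asm:CL}. In both, FWUA is run unchanged, with $k'$ given by \eqref{kprime}.

\subsection{A Small Domain}
\begin{proposition}\label{prop:small}
Let $f(x)=\max\{-x,2x\}$ and $\cD=[-D,0]$, with $D=10^{-3}$, $\epsilon=D/4$ and $X^{(0)}=0$. Then $f(X^{(k)})-f^*\to D/3>\epsilon$. Thus \eqref{claim} fails for every $C$.
\end{proposition}

\subsection{A Stalled First Phase}
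Put $N=10^7$, $\kappa=384(N+2)9^N$, $c=8/\kappa$ and $\phi(x)=\max\{|x|-c,0\}$. On $\mathbb{R}^{1\times(N+2)}$ define
\begin{align*}
f(x_1,\dots,x_N,y,z)&=\sum_{i=1}^N9^i\phi(x_i)+10^6y+|z|,\\
\cD&=\{(3^{-1}t,\dots,3^{-N}t,y,z):\ |t|\le y\le1,\ |z|\le1\}.
\end{align*}

\begin{proposition}\label{prop:stall}
Let $\epsilon=1$ and start at $t=y=z=1$. Then $k=25\kappa$ satisfies $k\ge k'+8C_{F_\tau}/\epsilon$, but $f(X^{(k)})-f^*>2$.
\end{proposition}

\subsubsection*{Discussion}
Each failure corresponds to a step in \cite{CL}. Their Theorem 4.3(c) states an approximation bound with a factor $D$, while its proof ends with $1+D$. This matters on small domains. Their final proof applies the FW rate to the frozen surrogate, although the first $K$ steps used other functions. Counting iterations afresh from $K$ is valid after a restart, which is Corollary \ref{cor:printed}(a). Without a restart, Proposition \ref{prop:stall} shows that the last term of \eqref{main} cannot be deleted, even when $(M+1)D=6$.

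\section{Conclusion}
Once its radius is frozen, FWUA is ordinary FW applied to a moving average of the objective. This gives a short convergence proof for all separable convex functions. It also identifies the two corrections that the original theorem needs: a larger $k'$ on very small domains, and a term for the error carried over from the adaptive phase.

\begin{thebibliography}{10}
\bibitem{CL} E. Cheung and Y. Li. Nonsmooth Frank-Wolfe using uniform affine approximations. arXiv:1710.05776. Conference version: Solving separable nonsmooth problems using Frank-Wolfe with uniform affine approximations, \emph{IJCAI}, 2035--2041, 2018. Statements and numbering here refer to the arXiv version.
\bibitem{Clarkson} K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. \emph{ACM Trans. Algorithms} 6(4), 2010.
\bibitem{Davis} P. J. Davis. \emph{Interpolation and Approximation}. Dover, 1975.
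\bibitem{DBW} J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM J. Optim.} 22(2), 2012. arXiv:1103.4296.
\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 1956.
\bibitem{FG} R. M. Freund and P. Grigas. New analysis and results for the Frank-Wolfe method. \emph{Math. Program.} 155, 199--230, 2016.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{Lan} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{Nesterov} Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.} 171, 2018.
\bibitem{YNS} F. Yousefian, A. Nedi\'c and U. V. Shanbhag. On stochastic gradient and subgradient methods with adaptive steplength sequences. \emph{Automatica} 48(1), 2012. arXiv:1105.4549.
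\end{thebibliography}

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}

The first three proofs make up the whole argument for the main theorem.

\subsection*{Proof of Theorem \ref{thm:slope}}
\begin{proof}
Write $\osc=\max-\min$. For a fixed slope $\xi$, the best intercept leaves an error of $\frac12\osc(f-\langle\xi,\cdot\rangle)$ on the cube. By separability, this oscillation is the sum of the oscillations of $f_{ij}(t)-\xi_{ij}t$ on the intervals $[X_{ij}-\tau,X_{ij}+\tau]$. So each entry of $\xi$ is optimized separately.

Let $g$ be $f_{ij}$ minus its chord on that interval. By convexity, $g$ attains its maximum at both endpoints and its minimum at some interior point $c$. Adding $st$ to $g(t)$ with $s\ne0$ strictly increases the difference between the value at one of the endpoints and the value at $c$. Hence the chord slope is the unique minimizer.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:smooth}}
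\begin{proof}
An average of convex functions is convex, and the fundamental theorem of calculus gives the gradient. For $\varphi=f_{ij}$ and $x\in I_{ij}$, the corresponding term of $F_\tau-f$ is
\[
\frac1{2\tau}\int_0^\tau\bigl[\varphi(x+t)+\varphi(x-t)-2\varphi(x)\bigr]\,dt.
\]
The integrand is nonnegative by convexity. For $g\in\partial\varphi(x+t)$ and $h\in\partial\varphi(x-t)$, it is at most $(g-h)t\le\Delta_ft/2$, by the subgradient inequality and \eqref{delta}. So each of the $mn$ terms lies in $[0,\Delta_f\tau/8]$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $F=F_\tau$. Since $K+1\ge k'/2$, \eqref{radii} gives $\tau\le4D/k'\le2\epsilon/(mn\Delta_f)$. By Theorem \ref{thm:smooth}, $f\le F\le f+\epsilon/4$ on $\cD$. Let
\[
v=f^*+\epsilon/4\ge\min_{\cD}F,\qquad h_k=F(X^{(k)})-v.
\]
Then $h_K\le R$ and $f(X^{(k)})-f^*\le h_k+\epsilon/4$.

For $k\ge K$ we have $\xi^{(k)}=\nabla F(X^{(k)})$. Comparing $S^{(k)}$ with a minimizer of $F$ and using convexity gives $\langle\xi^{(k)},S^{(k)}-X^{(k)}\rangle\le-h_k$. So \eqref{curv} yields $h_{k+1}\le(1-\alpha_k)h_k+\alpha_k^2C$, and hence
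\begin{equation}\label{rec}
(k+1)(k+2)\,h_{k+1}\le k(k+1)\,h_k+4C.
\end{equation}
Now let $k\ge k'+8C/\epsilon$, so that $k>K$. Summing \eqref{rec} from $K$ to $k-1$ gives
\[
h_k\le\frac{K(K+1)}{k(k+1)}R+\frac{4C}{k+1}<\frac{K(K+1)}{k(k+1)}R+\frac\epsilon2,
\]
which proves \eqref{main}. The term containing $R$ is at most $\epsilon/4$ when $k\ge2(K+1)\sqrt{R/\epsilon}$.

After a restart, \eqref{rec} holds with $k-K$ in place of $k$ in its coefficients. The coefficient of $h_K$ is then zero, and the same sum gives $h_k\le4C/(k-K+1)<\epsilon/2$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:printed}}
\begin{proof}
The chosen $k'$ is the larger of \eqref{kprime} and $2mnD\Delta_f/\epsilon$. So Theorem \ref{thm:main} applies, and (a) follows. For the other parts, note that $K+1\le2D/\tau$. Thus $8C/\epsilon\ge2(K+1)\sqrt{R/\epsilon}$, and \eqref{claim} holds, whenever
\begin{equation}\label{suff}
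2\tau C\ge D\sqrt{\epsilon R}.
\end{equation}

(b) Each entry of $\nabla F_\tau$ is $L/\tau$-Lipschitz in its own variable, so $C=mnLD^2/(2\tau)$ does bound $C_{F_\tau}$. Since $R\le mnLD$, we have $2\tau C\ge DR$. This gives \eqref{suff} if $\epsilon\le R$, and \eqref{claim} is trivial if $\epsilon>R$.

(c) Entries that are constant on $\cD$ cancel in every difference of feasible points, so we disregard them.

\emph{Nonsmooth case.} Suppose the slope of some $f_{ij}$ jumps by $w>0$ at $c\in I_{ij}$. Then $f_{ij}(x)-\frac w2|x-c|$ is convex. The moving average of $\frac w2|x-c|$ equals $\frac{w}{4\tau}(x-c)^2$ plus a constant for $|x-c|\le\tau$. Choose $X,S\in\cD$ with $X_{ij}=c$ and $|S_{ij}-c|=d>0$. Taking $\alpha$ small in \eqref{curv} gives $C_{F_\tau}\ge wd^2/(4\tau)$, since the other convex terms contribute nonnegatively. As $w$ and $d$ do not depend on $\epsilon$, \eqref{suff} holds for all small $\epsilon$.

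\emph{Smooth case.} Otherwise each $\varphi=f_{ij}$ is twice differentiable near $I_{ij}$, and $\varphi''(I_{ij})$ lies in an interval $J$ of length $2\Delta_f$. As $t\to0$, the quotient $(\varphi'(x+t)-\varphi'(x))/t$ is within $o(1)$ of $J$, uniformly in $x\in I_{ij}$. To see this, use the mean value theorem on the part of the segment inside $I_{ij}$, and differentiability of $\varphi'$ at the endpoint of $I_{ij}$ on any part outside. So for all small $\sigma>0$,
\[
\left|\frac{\varphi(x+\sigma)-\varphi(x-\sigma)}{2\sigma}-\varphi'(x)\right|
\le\frac1{2\sigma}\int_0^\sigma|\varphi'(x+t)+\varphi'(x-t)-2\varphi'(x)|\,dt
\le\frac{2\Delta_f+o(1)}{4}\,\sigma\le\frac23\Delta_f\sigma.
\]
For $l<K$, put $E_l=\|\xi^{(l)}-\nabla F_\tau(X^{(l)})\|_\infty\le2L$. Both $\tau_l$ and $\tau$ are at most $2D/(l+1)$. Hence $E_l\le8D\Delta_f/(3(l+1))$ for $l\ge l_0$, where $l_0$ does not depend on $\epsilon$.

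The point $S^{(l)}$ minimizes $\langle\nabla F_\tau(X^{(l)}),\cdot\rangle$ on $\cD$ to within $mnDE_l$. So \eqref{rec} also holds at step $l<K$ if $2(l+1)mnDE_l$ is added on the right. For $l\ge l_0$ this term is at most $\frac{16}3mnD^2\Delta_f\le\frac23\epsilon k'$. The terms with $l<l_0$ have a sum bounded independently of $\epsilon$. As $\epsilon\to0$, the product $\epsilon k'$ is constant and $K\to\infty$. So for small $\epsilon$ the added terms total at most $\frac34\epsilon k'K$. Summing from $0$ gives, for $k\ge k'+8C/\epsilon$,
\[
h_k\le\frac{4C+\frac34\epsilon k'}{k+1}<\frac{3\epsilon}4.
\]
Therefore $f(X^{(k)})-f^*\le h_k+\epsilon/4<\epsilon$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:small}}
\begin{proof}
Here $f^*=0$, $M=1$ and $\Delta_f=6$, so $k'=384D<1$. Thus $K=0$ and $\tau=D$. On $\cD$ we have $F_\tau'(x)=(3x+D)/(2D)$, so $F_\tau$ has the unique minimizer $-D/3$. The derivation of \eqref{rec} used only $v\ge\min_{\cD}F_\tau$. Taking $v=\min_{\cD}F_\tau$ and summing shows that $F_\tau(X^{(k)})\to v$. Hence $X^{(k)}\to-D/3$ and $f(X^{(k)})\to D/3$.
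\end{proof}

\subsection*{Proof of Proposition \ref{prop:stall}}
\begin{proof}
We have $f^*=0$ and $D=M=2$. Since $c<3^{-N}$, we also have $\Delta_f=4\cdot9^N$. Thus $k'=\kappa$ and $K=\kappa-1$. Write $(t_k,y_k,z_k)$ for the parameters of $X^{(k)}$.

\emph{Radii.} While $z_k\ne0$, the last entry of $S^{(k)}$ is $-\sgn z_k$. Induction gives $z_k=1/(k+1)$ for even $k$ and $z_k=-1/k$ for odd $k$. Hence $1\le\|S^{(k)}-X^{(k)}\|_\infty\le2$ for all $k$, and
\[
\frac1{k+1}\le|z_k|\le\frac2{k+1},\qquad\frac1{k+1}\le\tau_k\le\frac4{k+1}\quad(k\le K).
\]
In particular, $1/\kappa\le\tau\le c/2$.

\emph{Curvature.} As a function of $t$, the $i$th term of $F_\tau$ is piecewise quadratic. Its second derivative is $1/(2\tau)$ where $c-\tau<3^{-i}|t|<c+\tau$, and zero almost everywhere else. These sets are disjoint for different $i$, because $c+\tau\le3(c-\tau)$. The second derivative in $z$ is at most $1/\tau$, and $F_\tau$ is affine in $y$. Since $t$ and $z$ each vary by at most $2$,
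\[
C_{F_\tau}\le\frac12\Bigl(\frac4{2\tau}+\frac4\tau\Bigr)=\frac3\tau\le3\kappa.
\]
So $k'+8C_{F_\tau}/\epsilon\le25\kappa$.

\emph{Stall.} Let $k_0=\kappa/24$, an integer. We show by induction that $t_k=z_k$ and $y_k=1$ for $k\le k_0$. This holds at $k=0$. Suppose it holds at some $k<k_0$. Then $c\le1/(3(k+1))$, so each entry $x_i=3^{-i}t_k$ satisfies $|x_i|+c\le\tau_k$. The chord slope of $\phi$ on $[x_i-\tau_k,x_i+\tau_k]$ is therefore $x_i/\tau_k$. In the variables $(t,y)$, the linear subproblem minimizes
\[
\frac{Nt_k}{\tau_k}\,t+10^6y\quad\text{over }|t|\le y\le1.
\]
Since $N|t_k|/\tau_k\ge N/4>10^6$, its unique solution is $(-\sgn t_k,1)$. This completes the induction.

Finally, $y_{k+1}\ge\frac{k}{k+2}y_k$ for every $k$, so $k(k+1)y_k$ never decreases. At $k=25\kappa=600k_0$ we get $y_k\ge600^{-2}$, and so $f(X^{(k)})\ge10^6/600^2>2$.
\end{proof}

\end{document}
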